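# How Many Subproblems Does k-Adaptability Need under Budgeted Uncertainty?

Claude

*Autonomous unpublished manuscript*

**Abstract** In $k$-adaptable robust optimization, $k$ solutions of a combinatorial problem with $n$ items are prepared, and the cheapest is used once the costs are known. For continuous budgeted uncertainty and fixed $k$, Chassein reduced this problem to $O(n^{2k-1})$ separable subproblems, and Tan and Gao recently reduced it to $O(n^k)$. We determine the worst-case number of subproblems needed by an algorithm that accesses the feasible set only through them. For every fixed $k\ge2$ it is $(\kappa_k+o(1))n^k$, where $\kappa_2=1$, $\kappa_3=11/6$, and $\kappa_k\sim2^{k^2-k+1}/(k!)^2$ as $k\to\infty$. The lower bound covers adaptive algorithms and arbitrary separable objectives. For nonnegative costs and a positive integral budget, we then show that the dependence on $n$ almost disappears if a relative error $\epsilon$ is allowed. For fixed $k\ge2$, $O(\epsilon^{-k}+\log\log n)$ subproblems suffice, and $\Omega(\epsilon^{-k})$ are necessary when $\epsilon\ge1/n$. For arbitrary $k$, $(k/\epsilon)^{O(1/\epsilon)}+O(\log\log n)$ subproblems suffice. This gives quasi-polynomial approximation schemes for selection and series-parallel shortest paths with $k$ as part of the input.

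**Keywords** Robust Optimization; k-Adaptability; Budgeted Uncertainty; Oracle Complexity; Approximation

## 1 Introduction and Motivation

Bertsimas and Sim [2] showed that a min-max combinatorial problem with $n$ items and budgeted cost uncertainty reduces to $n+1$ nominal problems. For integral budgets, Lee and Kwon [14] roughly halved this number. A less conservative model is $k$-adaptability [1], where several solutions are kept ready. Buchheim and Kurtz [5] introduced the variant without a first stage, called (k-adapt) below, and proved that it is no harder than the nominal problem for $k>n$. Approximation guarantees for intermediate $k$ are given in [13], and practical algorithms for small $k$ in [9].

The analogue of the Bertsimas–Sim theorem is due to Chassein [7, Theorem 2.2], see also [8]. For fixed $k$, problem (k-adapt) reduces to $O(n^{2k-1})$ subproblems, each minimizing an item-wise separable function over $k$-tuples of solutions. The best previous result we know is by Tan and Gao [17]. With $q\le n$ distinct deviations, they use at most $\binom{(2^k-1)q+k+1}{k}$ vertices of a hyperplane arrangement, and symmetry saves a further factor of about $k!$. They also show that a list of dual parameters fixed in advance for all feasible sets needs $\binom qk$ members, where $q$ counts positive deviations. This leaves a factor of 2 open for $k=2$, and a factor of $2^{\Theta(k^2)}$ in general. As they point out, their lower bound does not apply to algorithms that choose subproblems adaptively.

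We obtain the following results. The lower bounds concern *black-box* algorithms, which access the feasible set only through subproblems.

- **Exact solution** (Theorem 4.4). For fixed $k\ge2$, $(\kappa_k+o(1))n^k$ subproblems are sufficient and, in the worst case, necessary, even with adaptivity and arbitrary separable objectives. Our list consists of vertices of the arrangement in [17]. What is new is the sharp count, which is smaller than their symmetry-reduced bound by a factor asymptotic to $2^{k-1}$, and the proof that no black-box algorithm does asymptotically better.
- **Approximation for fixed $k\ge2$** (Theorems 5.3 and 5.4). For nonnegative costs and a positive integral budget, a $(1+\epsilon)$-approximation takes $O(\epsilon^{-k}+\log\log n)$ subproblems. At least $\Omega(\min\{n,1/\epsilon\}^k)$ are necessary, even for budget one.
- **Approximation for arbitrary $k$** (Theorem 5.3). Under the same assumptions, $(k/\epsilon)^{O(1/\epsilon)}+O(\log\log n)$ subproblems suffice. For fixed $\epsilon$ this is polynomial in $k$.

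### 1.1 Structure of this Paper

Section 2 counts the subproblems needed for an exact decomposition. Section 3 develops a general tool for lower bounds, which Section 4 uses to match this count. Section 5 treats approximation and its consequences for two classic problems. Section 6 computes the constants for two and three solutions, and Section 7 lists open questions. Two technical proofs are deferred to the appendix.

### 1.2 The Concept of k-adaptability

Let $\emptyset\ne\mathcal X\subseteq\{0,1\}^n$ be the feasible set. We identify binary vectors with sets of items. We are given nominal costs $c\in\mathbb Q^n$, deviations $d\in\mathbb Q^n_{\ge0}$ and a budget $\Gamma\in[n]$. A *scenario* is a vector $\delta\in[0,1]^n$ with $\sum_i\delta_i\le\Gamma$. For $X=(x^1,\dots,x^k)$ put

$$F(X)=\max_{\delta}\ \min_{j\in[k]}\ \sum_{i=1}^n(c_i+d_i\delta_i)x_i^j .$$

The problem is

$$\mathrm{OPT}=\min_{X\in\mathcal X^k}F(X).\tag{k-adapt}$$

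We call $X_i=(x_i^1,\dots,x_i^k)$ the *pattern* of item $i$. A *subproblem* has the form

$$\min_{X\in\mathcal X^k}\ f(X),\qquad f(X)=\sum_{i=1}^nf_i(X_i),\qquad f_i:\{0,1\}^k\to\mathbb R.\tag{Sub}$$

A *black-box algorithm* knows $n,k,c,d,\Gamma$. It learns about $\mathcal X$ only by calling an oracle that returns a minimizer of (Sub). It may choose the $f_i$ adaptively, its other computations are unrestricted, and it must work however the oracle breaks ties.

For $\epsilon\ge0$, let $Q_k(n,\epsilon)$ be the least worst-case number of calls with which a deterministic black-box algorithm finds $X\in\mathcal X^k$ with $F(X)\le(1+\epsilon)\mathrm{OPT}$ on all instances with $n$ items and $c\ge0$. Throughout, $k\ge2$. When $k$ is called fixed, hidden constants may depend on it.

## 2 General Reformulation

Let $\Delta=\{\alpha\in\mathbb R^k_{\ge0}:\sum_j\alpha_j=1\}$ and $t^+=\max(0,t)$. Dualizing the linear program that defines $F(X)$, as in [7], gives

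$$F(X)=\min_{\alpha\in\Delta,\ \theta\ge0}g_X(\alpha,\theta),\qquad g_X(\alpha,\theta)=\Gamma\theta+\sum_{i=1}^n\Big(c_i\,\alpha^TX_i+(d_i\,\alpha^TX_i-\theta)^+\Big).\tag{1}$$

Minimizing $g_X(\alpha,\theta)$ over $X\in\mathcal X^k$ is a subproblem, denoted by $P(\alpha,\theta)$.

A *frame* of $u\in\mathbb R^s_{>0}$ is a set of $s$ linearly independent vectors of $\{0,1\}^s$ such that $u$ is a combination of them with strictly positive coefficients. Let $\nu(u)$ be the number of frames of $u$. A frame of $u$ is also a frame of every positive multiple of $u$, and of every vector close enough to $u$.

Take a set $I$ of $s$ items with positive deviations, where $1\le s\le k$, and put $u_I=(1/d_i)_{i\in I}$. A frame of $u_I$ with coefficients $\beta_1\ge\dots\ge\beta_s$ defines the *candidate*

$$\theta=\frac1{\beta_1+\dots+\beta_s},\qquad\alpha=\theta\,(\beta_1,\dots,\beta_s,0,\dots,0).$$

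Let $\mathcal L$ consist of all candidates and the pair $(e_1,0)$. The next lemma is the decomposition of [17, Theorem 3.1], in a form suited to counting.

**Lemma 2.1.** *OPT is the least optimal value of the problems $P(\alpha,\theta)$ with $(\alpha,\theta)\in\mathcal L$. A tuple attaining this value is optimal for (k-adapt).*

*Proof.* By (1), $F(X)\le g_X(\alpha,\theta)$ always holds. So it suffices to show that, after permuting the solutions of a given $X$, the minimum in (1) is attained in $\mathcal L$.

Write (1) as a linear program with additional variables $\gamma_i\ge0$ and constraints $\gamma_i\ge d_i\alpha^TX_i-\theta$, and take an optimal vertex. If $\theta=0$, we use that $g_X(\cdot,0)$ is linear. Then some pair $(e_j,0)$ is optimal as well.

Let $\theta>0$. Let $J$ be the support of $\alpha$ and $I_0=\{i:d_i\alpha^TX_i=\theta\}$. Suppose that some $w\ne0$ supported on $J$ satisfies $w^TX_i=0$ for all $i\in I_0$. Consider

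$$(\alpha(t),\theta(t))=(1-t\,\mathbf 1^Tw)(\alpha,\theta)+t(w,0).$$

This is a nonconstant affine function of $t$, with values in $\Delta\times\mathbb R_{\ge0}$ for small $|t|$. The quantity $d_i\alpha(t)^TX_i-\theta(t)$ is zero for $i\in I_0$, and for small $|t|$ it keeps its sign for all other $i$. Hence its positive part is affine in $t$ near zero. This contradicts the choice of a vertex.

The matrix $(x_i^j)_{i\in I_0,j\in J}$ therefore has rank $|J|$. Let $I$ index $|J|$ independent rows. On $I$ we have $d_i>0$ and $\sum_{j\in J}(\alpha_j/\theta)x_i^j=1/d_i$. So the columns restricted to $I$ form a frame of $u_I$, and $(\alpha,\theta)$ is a candidate up to the order of its entries. □

To count the candidates, define

$$N_k(m)=\max_{u\in\mathbb R^m_{>0}}\ \sum_{I\subseteq[m],\,|I|=k}\nu(u_I).$$

Averaging over the deletion of one coordinate shows that $N_k(m)/\binom mk$ is nonincreasing for $m\ge k$. Hence the following limit exists and satisfies the stated inequality:

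$$\kappa_k=\lim_{m\to\infty}\frac{N_k(m)}{m^k},\qquad N_k(m)\ge k!\,\kappa_k\binom mk.\tag{2}$$

Since the unit vectors always form a frame, $\kappa_k\ge1/k!$.

**Theorem 2.2.** *Let $k$ be fixed, and let $d$ have $q$ distinct positive entries. Problem (k-adapt) can be solved with $N_k(q)+O(q^{k-1}+1)$ subproblems, and hence with at most $(\kappa_k+o(1))n^k$ subproblems.*

*Proof.* A candidate depends only on the entries of $u_I$ and on the frame. Sets $I$ with $k$ distinct deviations give at most $N_k(q)$ candidates. Every other set involves at most $k-1$ distinct deviations, so these sets give $O(q^{k-1})$ candidates. Now apply Lemma 2.1. □

**Lemma 2.3.** *We have $\kappa_k=(1+o(1))\,2^{k^2-k+1}/(k!)^2$ as $k\to\infty$.*

The proof is in the appendix.

## 3 The Subproblem as an Oracle

We want to hide one good tuple in the feasible set so that a single call can detect it only rarely. The obstacle is that the oracle optimizes over the whole product $\mathcal X^k$. A hidden solution might be found on its own, or together with unrelated solutions. Random labels will rule this out.

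Let $E$ be a set of items. A *core* is a tuple $Z=(z^1,\dots,z^k)$ of subsets of $E$. To *exchange* a set $W\subseteq E$ between two cores means to swap their patterns on every item of $W$. We consider nonempty families $\mathcal G$ and $\mathcal B$ of cores, to be thought of as good and bad, with two properties.

- **(H1)** For every $Z\in\mathcal G$ and $j\in[k]$, some $Y\in\mathcal B$ agrees with $Z$ in all components other than $j$.
- **(H2)** Any two distinct members of $\mathcal G$ can be turned into two members of $\mathcal B$ by an exchange.

Property (H2) is a version of the hiding sets of Kaibel and Weltge [12]. By deleting superfluous members, we always assume $|\mathcal B|\le k|\mathcal G|+|\mathcal G|^2$.

A *label* is an $h$-element subset of $[2h]$ that contains 1. The set $\Lambda$ of labels has at least $2^{h-1}$ members. We take the least $h$ with

$$|\Lambda|\ge k\,|\mathcal G|^2\,|\mathcal B|,\tag{3}$$

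so $h=O(1+\log|\mathcal G|)$ for fixed $k$. We add *label items* $[k]\times[2h]\times[k^2]$, reading the first coordinate cyclically. For a *type* $j\in[k]$ and a label $\ell$, put

$$\lambda(j,\ell)=\Big(\big(\{j\}\times\ell\big)\cup\big(\{j+1\}\times([2h]\setminus\ell)\big)\Big)\times[k^2].$$

This set has $L=2hk^2$ elements, and it determines $j$ and $\ell$.

**Observation 3.1.** *Take $k$ sets $\lambda(j,\ell)$. If their types are distinct and their labels are equal, they partition the $kL$ label items. Otherwise two of them share at least $k^2$ items.*

*Proof.* The first claim is immediate. Two sets of the same type $j$ share $\{j\}\times\{1\}\times[k^2]$. If the types are distinct and the labels are not all equal, then some types $j$ and $j+1$ carry labels $\ell\ne\ell'$. For $t\in\ell'\setminus\ell$, the two sets share $\{j+1\}\times\{t\}\times[k^2]$. □

Write $X(\ell,Z)=(\lambda(j,\ell)\cup z^j)_{j\in[k]}$. A tuple is *mismatched* if each of its solutions occurs in some $X(\ell,Z)$ with $Z\in\mathcal G\cup\mathcal B$, and two of its $k$ entries share at least $k^2$ label items.

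**Lemma 3.2.** *Assume (H1) and (H2). Suppose that $c,d,\Gamma$ and numbers $T>0$, $\epsilon\ge0$ satisfy*

- *(a) $F(X(\ell,Z))\le T$ for all $\ell\in\Lambda$ and $Z\in\mathcal G$,*
- *(b) $F(X(\ell,Y))>(1+\epsilon)T$ for all $\ell\in\Lambda$ and $Y\in\mathcal B$,*
- *(c) $F(X)>(1+\epsilon)T$ for all mismatched $X$.*

*If a randomized black-box algorithm makes at most $Q$ calls and finds a $(1+\epsilon)$-approximation with probability at least $\sigma$ for every feasible set, then $Q\ge(\sigma|\mathcal G|-2)/k!$.*

*Proof.* We may assume $Q\le|\mathcal G|$. Our oracle breaks ties by adding to $f$ the separable function $\sum_{i,j}2^{ik+j}x_i^j$, multiplied by a sufficiently small positive number depending only on $f$. We can therefore assume that every queried $f$ is injective on all tuples of binary vectors.

*The random instance.* Choose independently and uniformly a map $\pi:\Lambda\to\mathcal B$, a label $\ell^*$ and a core $Z^*\in\mathcal G$. Let $\mathcal X^-$ consist of the solutions in the tuples $X(\ell,\pi(\ell))$ with $\ell\ne\ell^*$. For a core $Y$, let $\mathcal X^Y$ be $\mathcal X^-$ together with the solutions in $X(\ell^*,Y)$. The instance is $\mathcal X^{Z^*}$.

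By Observation 3.1 and (a)–(c), the only acceptable outputs are the permutations of $X(\ell^*,Z^*)$. After fixing its random bits suitably, the algorithm is deterministic and succeeds on this random instance with probability at least $\sigma$.

*Bad cores go unnoticed.* Call $(\pi,\ell^*)$ *quiet* if, for every $Y\in\mathcal B$, no oracle answer in the run on $\mathcal X^Y$ contains a solution with label $\ell^*$. We bound the probability of the opposite event by a symmetry argument in the spirit of the sampling lemma [10].

Let $Y$ be uniform in $\mathcal B$. Then $\mathcal X^Y$ comes from a uniform map $\Lambda\to\mathcal B$ that is independent of $\ell^*$. The answers contain at most $kQ$ labels, so they contain $\ell^*$ with probability at most $kQ/|\Lambda|$. If $(\pi,\ell^*)$ is not quiet, this happens with conditional probability at least $1/|\mathcal B|$. By (3),

$$\Pr[(\pi,\ell^*)\text{ is not quiet}]\le\frac{kQ|\mathcal B|}{|\Lambda|}\le\frac1{|\mathcal G|}.$$

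Fix a quiet pair. By induction over the calls, the run on each $\mathcal X^Y$ with $Y\in\mathcal B$ coincides with the run on $\mathcal X^-$. Let $f$ be a query of this run, and let $v$ be its minimum over $(\mathcal X^-)^k$. Then

$$f(X)\ge v\qquad\text{for all }X\in(\mathcal X^Y)^k\text{ and all }Y\in\mathcal B.\tag{4}$$

*One call detects few good cores.* Say that $f$ *exposes* $Z\in\mathcal G$ if $f(X)<v$ for some $X\in(\mathcal X^Z)^k$. If this $X$ omitted one of the $k$ solutions of $X(\ell^*,Z)$, then by (H1) it would lie in $(\mathcal X^Y)^k$ for some $Y\in\mathcal B$, contrary to (4). Hence $X=X(\ell^*,Z)^\tau$ for a permutation $\tau$ of the $k$ positions.

Suppose that $Z\ne Z'$ are exposed with the same $\tau$. Let $Y,Y'\in\mathcal B$ be given by (H2). An exchange preserves the two patterns present at each item. Since $f$ is separable,

$$f(X(\ell^*,Y)^\tau)+f(X(\ell^*,Y')^\tau)=f(X(\ell^*,Z)^\tau)+f(X(\ell^*,Z')^\tau)<2v .$$

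This contradicts (4). So each query exposes at most $k!$ cores.

If no query of the run on $\mathcal X^-$ exposes $Z^*$, then the run on $\mathcal X^{Z^*}$ coincides with that run. Its output is correct for at most one value of $Z^*$. Altogether $\sigma\le1/|\mathcal G|+(k!\,Q+1)/|\mathcal G|$. □

## 4 Complexity Results for Problem (k-adapt)

In this section $k$ is fixed. We construct one good core for every ordered frame.

### 4.1 The Instance

Let $u\in\mathbb N^m$ have positive entries, and put $U=\max_iu_i$. A *configuration* $p=(I,A)$ consists of a $k$-subset $I\subseteq[m]$ and a nonsingular matrix $A\in\{0,1\}^{I\times[k]}$ such that $\beta^p=A^{-1}u_I$ is strictly positive. There are $k!\sum_I\nu(u_I)$ configurations. We call $u$ *generic* if no two configurations have proportional vectors $\beta^p$.

**Lemma 4.1.** *For every $\zeta\in(0,1)$ and all sufficiently large $m$, there is a generic $u$ with $U\le m^{2k+2}$ and $\sum_{|I|=k}\nu(u_I)\ge(1-\zeta)\kappa_km^k$.*

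The proof is in the appendix.

Fix such a vector $u$. By Cramer's rule, $\hat\beta^p=|\det A|\,\beta^p$ is a positive integer vector with entries at most $k!\,U$. In particular $\beta_j^p\ge1/k!$ for all $j$.

Let $B$ be least with $2^B>2\,k!\,U$, and put $\eta=1/(k\cdot k!\,U\,2^{B+1})$. Assign distinct $H$-element sets $K_p\subset[2H]$ to the configurations, with $H=O(\log m)$. The items are as follows.

| Items | Nominal cost | Deviation |
|---|---|---|
| markers $i\in[m]$ | $1-1/(ku_i)$ | $1/u_i$ |
| $k$ fillers | $1$ | $0$ |
| tuning items $(j,b,t)$ with $j\in[k]$, $0\le b<B$, $t\in[2H]$ | $\eta2^b$ | $0$ |
| label items | $0$ | $k!$ |

The budget is $\Gamma=kL+1$. The set $E$ consists of the markers, fillers and tuning items.

For $p=(I,A)$, component $j$ of the core $Z(p)$ contains

- the markers $i\in I$ with $A_{ij}=1$,
- enough fillers to bring the number of markers and fillers to $k$, and
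- all tuning items $(j,b,t)$ with $t\in K_p$.

These tuning items cost $C=\eta H(2^B-1)$ in total. Put $T=k!\,L+k+C$.

Let $w\in\mathbb Z^k$ satisfy $|w_j|<2^B$ for all $j$. A *$w$-variant* of $Z(p)$ has the same markers and fillers as $Z(p)$ in every component, while the tuning items of component $j$ cost $C+\eta w_j$. Let $\mathcal G$ consist of all cores $Z(p)$. The members of $\mathcal B$ are taken from the $w$-variants of the cores $Z(p)$ with $w^T\beta^p>0$.

### 4.2 The Lower Bound

**Lemma 4.2.** *This construction satisfies (H1), (H2) and conditions (a)–(c) with $\epsilon=0$.*

*Proof.* (H1) Adding an item $(j,0,t)$ with $t\notin K_p$ to component $j$ gives an $e_j$-variant of $Z(p)$.

(H2) Let $p\ne p'$, and write $\hat\beta,\hat\beta'$ for their integer vectors. By genericity, there are indices $j\ne j'$ with $\hat\beta_j\hat\beta'_{j'}>\hat\beta_{j'}\hat\beta'_j$. Put

$$w_j=\hat\beta_{j'}+\hat\beta'_{j'},\qquad w_{j'}=-(\hat\beta_j+\hat\beta'_j),$$

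and let the other entries of $w$ be zero. Then

$$w^T\hat\beta=-w^T\hat\beta'=\hat\beta_j\hat\beta'_{j'}-\hat\beta_{j'}\hat\beta'_j>0.$$

Choose $t\in K_{p'}\setminus K_p$ and $t'\in K_p\setminus K_{p'}$. Exchange the items $(j,b,t)$ for which bit $b$ of $w_j$ is one, and the items $(j',b,t')$ for which bit $b$ of $-w_{j'}$ is one. This produces a $w$-variant of $Z(p)$ and a $(-w)$-variant of $Z(p')$. Both are admissible for $\mathcal B$.

(a) Let $X=X(\ell,Z(p))$ and $\beta=\beta^p$. Put $\theta=1/\mathbf 1^T\beta$ and $\alpha=\theta\beta$. Every marker $i\in I$ has $d_i\alpha^TX_i=\theta$. So the nominal terms in (1) sum to

$$k+C-\frac1k\sum_{i\in I}d_i\alpha^TX_i=k+C-\theta .$$

Only label items can have a nonzero positive part. Since $k!\,\beta_j\ge1$, they contribute $\sum_jL(k!\,\alpha_j-\theta)=k!\,L-kL\theta$. Adding $\Gamma\theta$ gives $g_X(\alpha,\theta)=T$.

(b) Let $Y$ be a $w$-variant of $Z(p)$, put $\beta=\beta^p$, and assume $\xi=w^T\beta/\mathbf 1^T\beta>0$. Set $\delta_i=1$ on the label items and $\delta_i=1/k$ on $I$. This uses exactly the budget $\Gamma$, and solution $j$ costs $T+\eta w_j$.

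Now solve $A^Ty=\xi\mathbf 1-w$, and increase $\delta_i$ by $\eta u_iy_i$ for each $i\in I$. The budget is preserved, because

$$u_I^Ty=\beta^TA^Ty=\xi\,\mathbf 1^T\beta-w^T\beta=0.$$

The entries of $A^{-1}$ are at most $(k-1)!$ in absolute value, so $|y_i|\le k!\,2^{B+1}$ and $|\eta u_iy_i|\le1/k$. Thus $\delta$ remains a scenario. The cost of solution $j$ changes by $\eta(\xi-w_j)$. Every solution now costs $T+\eta\xi>T$.

(c) A mismatched tuple uses at most $kL-k^2$ label items and at most $k^2$ markers. We can set $\delta_i=1$ on all of them. Every solution contains a marker, since a nonsingular matrix has no zero column. Hence every solution costs at least

$$T+\frac{1-1/k}{U}-\eta2^B>T.\qquad\square$$

**Theorem 4.3.** *Fix $k\ge2$ and $\sigma\in(0,1]$. A randomized black-box algorithm that solves (k-adapt) with probability at least $\sigma$ on all instances with $n$ items makes at least $(\sigma-o(1))\kappa_kn^k$ calls in the worst case. This holds even for nonnegative data with $O(\log n)$ bits per number and $\Gamma=O(\log n)$.*

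*Proof.* The construction has $m+k+2kBH+kL=m+O(\log^2m)$ items. For large $n$, take $m=n-\lceil\log^3n\rceil$ and pad with unused items. Lemmas 3.2, 4.1 and 4.2 give

$$Q\ge\sigma\sum_I\nu(u_I)-1\ge\sigma(1-\zeta)\kappa_km^k-1 .$$

Since $m/n\to1$ and $\zeta$ is arbitrary, the claim follows. □

Theorems 2.2 and 4.3 together determine the number of subproblems.

**Theorem 4.4.** *For every fixed $k\ge2$, we have $Q_k(n,0)=(\kappa_k+o(1))n^k$.*

In particular, the halving that Lee and Kwon [14] obtain for one solution has no counterpart for two or more.

## 5 Approximating Problem (k-adapt)

From now on $c\ge0$. The formula for $g_X$ makes sense for all $\alpha\ge0$. It is nondecreasing in $\alpha$ and positively homogeneous in $(\alpha,\theta)$.

### 5.1 Approximation with Few Subproblems

We first locate the order of magnitude of OPT.

**Lemma 5.1.** *With $O(\log\log n)$ calls, one finds either a tuple of value zero or a number $V>0$ with $V/(2k)\le\mathrm{OPT}\le2V$.*

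*Proof.* Put $\psi(\theta)=\min_{x\in\mathcal X}\sum_i(c_i+(d_i-\theta)^+)x_i$. This function is nonincreasing, and one call to $P(e_1,\theta)$ evaluates it. The optimal value for a single solution is $R=\min_{\theta\ge0}(\Gamma\theta+\psi(\theta))$.

Clearly $\mathrm{OPT}\le R$. Conversely, let $(X,\alpha,\theta)$ be optimal in (1). Some $j$ satisfies $e_j\le k\alpha$, so

$$R\le g_X(e_j,k\theta)\le g_X(k\alpha,k\theta)=k\,\mathrm{OPT}.$$

Let $V_0=\psi(0)$. If $V_0=0$, the returned tuple has value zero. Otherwise, the scenario $\delta=\mathbf 1/n$ shows $R\ge V_0/n$.

Call $V$ *large* if $\psi(V/\Gamma)\le V$. This property is monotone in $V$, and $V_0$ is large. If $V$ is large, then $R\le2V$. If it is not, then $R\ge V$, because every $\theta$ has $\Gamma\theta\ge V$ or $\psi(\theta)>V$.

Binary search finds the least large number $V$ among $V_02^{-t}$, $0\le t\le\lceil\log_2n\rceil$. Either $V/2$ is not large or $V\le V_0/n$. In both cases $V/2\le R\le2V$. □

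Next we discretize the weights. A set $\mathcal W\subset\Delta$ is an *$\epsilon$-net* if, for every $\alpha\in\Delta$ with $\alpha_1\ge\dots\ge\alpha_k$, some $w\in\mathcal W$ satisfies $w\le(1+\epsilon)\alpha$. The second construction below uses the geometric blocks of Birgé [3]. Similar rounding is used in ordered optimization [6].

**Lemma 5.2.** *Let $0<\epsilon\le1$.*

1. *For fixed $k$, there is an $\epsilon$-net of size $O(\epsilon^{1-k})$.*
2. *For every $k\ge2$, there is an $\epsilon$-net of size $(k/\epsilon)^{O(1/\epsilon)}$ whose vectors each have $O(\epsilon^{-1}\log(k/\epsilon))$ distinct entries. The hidden constants are absolute.*

*Proof.* For the first claim, let $K=\lceil k/\epsilon\rceil$ and take all vectors of $\Delta$ whose entries are multiples of $1/K$. There are $\binom{K+k-1}{k-1}$ of them. They form an $\epsilon$-net, since $\sum_j\lfloor(1+\epsilon)K\alpha_j\rfloor\ge(1+\epsilon)K-k\ge K$.

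For the second claim, let $\rho=1/\lceil6/\epsilon\rceil$. Define $b_0=0$ and $b_{t+1}=\min\{k,\lfloor(1+\rho)b_t\rfloor+1\}$. The sets $\{b_t+1,\dots,b_{t+1}\}$ divide $[k]$ into $O(\rho^{-1}\log k)$ blocks. Obtain $a\le\alpha$ by replacing each entry of $\alpha$ with the last entry of its block.

For $y\ge0$, suppose that exactly $N$ entries of $\alpha$ exceed $y$, and let $b_t$ be the largest breakpoint not exceeding $N$. Exactly $b_t$ entries of $a$ exceed $y$, and $N\le(1+\rho)b_t$. Integrating over $y$ gives $\mathbf 1^Ta\ge1/(1+\rho)$.

Now set all entries below $\rho/k$ to zero, and round the others down to powers of $1/(1+\rho)$. The resulting vector $a'\le\alpha$ satisfies

$$\mathbf 1^Ta'\ge(1-2\rho)(1-\rho)\ge1-\epsilon/2 .$$

Hence $w=a'/\mathbf 1^Ta'$ satisfies $w\le(1+\epsilon)\alpha$.

The vector $a'$ is nonincreasing, is constant on blocks, and takes its entries from a fixed set of $O(\rho^{-1}\log(k/\rho))$ values. There are at most $2^{r+s}$ nonincreasing sequences of length $r$ over $s$ values. So normalizing all nonzero vectors of this form gives a net of the claimed size. □

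**Algorithm 1** Approximation of problem (k-adapt).

1. Compute $V$ by Lemma 5.1. Stop if a tuple of value zero is found.
2. Take an $(\epsilon/2)$-net $\mathcal W$, and put $\Theta=\{t\,\epsilon V/(4k\Gamma):t=0,\dots,\lceil16k/\epsilon\rceil\}$.
3. Solve $P(w,\theta)$ for all $(w,\theta)\in\mathcal W\times\Theta$.
4. Return a tuple with the least value found in step 3.

**Theorem 5.3.** *Let $c\ge0$, $\Gamma\in[n]$ and $0<\epsilon\le1$. Algorithm 1 is a $(1+\epsilon)$-approximation algorithm for (k-adapt). With the first net of Lemma 5.2 and fixed $k$, it solves $O(\epsilon^{-k}+\log\log n)$ subproblems. With the second net and arbitrary $k\ge2$, it solves $(k/\epsilon)^{O(1/\epsilon)}+O(\log\log n)$ subproblems.*

*Proof.* The counts follow from Lemmas 5.1 and 5.2.

Let $g_{X^*}(\alpha,\theta^*)=\mathrm{OPT}$, with the solutions ordered so that $\alpha$ is nonincreasing. Choose $w\in\mathcal W$ with $w\le(1+\epsilon/2)\alpha$, and put $\theta'=(1+\epsilon/2)\theta^*$. Monotonicity and homogeneity give $g_{X^*}(w,\theta')\le(1+\epsilon/2)\mathrm{OPT}$.

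Since $\Gamma\theta^*\le\mathrm{OPT}\le2V$, we have $\theta'\le4V/\Gamma$. We can therefore round $\theta'$ up to the next point of $\Theta$. This increases $g_{X^*}$ by at most $\epsilon V/(4k)\le(\epsilon/2)\mathrm{OPT}$.

So the least value found in step 3 is at most $(1+\epsilon)\mathrm{OPT}$. By (1), it bounds the value $F$ of the returned tuple from above. □

### 5.2 A Lower Bound

The exponent of $1/\epsilon$ in Theorem 5.3 is optimal.

**Theorem 5.4.** *Fix $k\ge2$ and $\sigma\in(0,1]$. Let $\epsilon\ge0$, and let $\mu=\min\{n,1/\epsilon\}$ be sufficiently large, where $1/0=\infty$. A randomized black-box algorithm that finds a $(1+\epsilon)$-approximation with probability at least $\sigma$ makes $\Omega(\mu^k)$ calls in the worst case. This holds even for $\Gamma=1$ and nonnegative integral data.*

*Proof.* Put $m=\lfloor\mu/(32k)\rfloor$, $T=8m$ and $\Gamma=1$. For each type $j\in[k]$ and each *level* $r\in[m]$, the set $E$ contains

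- two markers, with nominal cost 0 and deviation $D_r=2k(3m+r)$, and
- two cost items, with nominal cost 1 and deviation 0.

Label items have nominal cost 0 and deviation $6km$. Note that $6km<D_r\le8km$.

The *height* of a set $z\subseteq E$ containing a marker is $c^Tz+\frac1k\max_{i\in z}d_i$. A *top marker* of $z$ is one of largest deviation.

For $r\in[m]^k$, component $j$ of $Z(r)$ consists of the type-$j$ markers of level at most $r_j$ and the type-$j$ cost items of level above $r_j$. Its height is $2(m-r_j)+2(3m+r_j)=T$. These $m^k$ cores form $\mathcal G$.

A core is admissible for $\mathcal B$ if each component $j$ consists of type-$j$ items and contains a marker, all heights are at least $T$, and some height is at least $T+1$. We check the assumptions of Lemma 3.2.

(H1) Add a type-$j$ cost item of level 1 to component $j$.

(H2) Let $r\ne r'$, say $r_j<r'_j$. Exchange one marker and one cost item of type $j$ and level $r'_j$. In $Z(r)$, the height of component $j$ rises by $2(r'_j-r_j)-1\ge1$. In $Z(r')$ it rises by 1, since the second marker of level $r'_j$ stays.

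(a) Put $\theta=1/\sum_jD_{r_j}^{-1}$ and $\alpha_j=\theta/D_{r_j}$. The solutions of $X=X(\ell,Z(r))$ are pairwise disjoint, so all positive parts in (1) vanish. Hence

$$g_X(\alpha,\theta)=\theta+\sum_j\alpha_j\big(T-D_{r_j}/k\big)=T.$$

(b) Let $\zeta=1/(16k^2m)$. In one component of height at least $T+1$, set $\delta_i=1/k-(k-1)\zeta$ on a top marker. In every other component, set $\delta_i=1/k+\zeta$ on a top marker. The first solution costs at least $T+1-8k^2m\zeta=T+1/2$. The others cost at least $T+6km\zeta=T+3/(8k)$.

(c) Set $\delta_i=3/(2k)$ on a label item shared by two solutions. Both then cost at least $9m=T+m$. Set $\delta_i=1/k+1/(2k^2)$ on a top marker of each of the other $k-2$ solutions. These cost at least $T+3m/k$. The total budget used is at most 1.

In (b) and (c) we obtain $F\ge T+3/(8k)>(1+\epsilon)T$, because $\epsilon T\le1/(4k)$. The instance has $4km+O(\log m)\le n$ items and can be padded. Lemma 3.2 gives $Q\ge(\sigma m^k-2)/k!$. □

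Since at least one call is always needed, Theorems 2.2, 5.3 and 5.4 give the following.

**Corollary 5.5.** *Fix $k\ge2$. For $0\le\epsilon\le1/n$, we have $Q_k(n,\epsilon)=\Theta(n^k)$. For $1/n\le\epsilon\le1$, the number $Q_k(n,\epsilon)$ lies between $\Omega(\epsilon^{-k})$ and $O(\epsilon^{-k}+\log\log n)$.*

### 5.3 The Shortest Path and the Selection Problem

The second net has few distinct weights. This allows dynamic programming even when $k$ is large.

**Theorem 5.6.** *Let $c\ge0$, $\Gamma\in[n]$, $k\ge2$ and $0<\epsilon\le1$. A $(1+\epsilon)$-approximation of (k-adapt) can be computed with the following numbers of arithmetic operations.*

1. *For shortest paths between the terminals of a two-terminal series-parallel graph with $n$ edges: $O(n(\epsilon^{-k}+\log\log n))$ for fixed $k$, and $n\,2^{O(\epsilon^{-1}\log^2(k/\epsilon))}+O(n\log\log n)$ for arbitrary $k$.*
2. *For selecting $P$ out of $n$ items: $(kn)^{O(\epsilon^{-1}\log(k/\epsilon))}$ for arbitrary $k$.*

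*Proof.* The calls in Lemma 5.1 are nominal problems and take linear time. Consider a problem $P(w,\theta)$ in which $w$ has distinct entries $\omega_1,\dots,\omega_r$ with multiplicities $k_1,\dots,k_r$. If item $i$ is used by $a_t$ solutions of weight $\omega_t$ for each $t$, it contributes

$$\phi_i(a)=c_i\,\omega^Ta+(d_i\,\omega^Ta-\theta)^+ .$$

For shortest paths we extend the recursion of [7, Lemma 4.19] over the series-parallel decomposition tree. For each node and each integer vector $0\le a\le(k_1,\dots,k_r)$, we store the least cost of routing $a_t$ paths of weight $\omega_t$, for all $t$, through the corresponding subgraph. An edge $i$ has value $\phi_i(a)$. A series composition adds the two values for $a$. A parallel composition minimizes over all splits $a=a'+a''$. There are at most $(k+1)^r$ vectors $a$, so one subproblem takes $O(nr(k+1)^{2r})$ operations.

For selection we choose a vector $a^i\le(k_1,\dots,k_r)$ for each item, subject to $\sum_ia^i_t=k_tP$ for all $t$. Every such choice can be realized. For each $t$, list the $a_t^i$ copies of each item consecutively and deal them cyclically to the $k_t$ solutions of weight $\omega_t$. Each solution receives $P$ distinct items. Dynamic programming over the partial sums minimizes $\sum_i\phi_i(a^i)$ in $(kn)^{O(r)}$ operations.

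Both claims now follow from Lemma 5.2 and Theorem 5.3. □

## 6 Case Study

We compute the constants for two and three solutions. Binary vectors are written as their supports, so that $13$ stands for $(1,0,1)$.

For $k=2$ and $u_1>u_2$, the frames are $\{1,2\}$ and $\{1,12\}$. For $u_1=u_2$, only the first remains. Hence $N_2(m)=2\binom m2$.

For $k=3$, a small perturbation destroys no frame. To maximize $\nu(u)$, we may thus assume $u_1>u_2>u_3$ and $u_1\ne u_2+u_3$. Since $u_1>u_2$, every frame contains $1$ or $13$. Since $u_2>u_3$, it contains $2$ or $12$. If it contains $13$ and $2$, then $u_1>u_3$ forces the third vector to be $1$ or $12$. So every frame contains one of the three pairs in the following table. Solving the linear systems gives the conditions in the last column.

| Pair | Third vector | Frame of $u$ if |
|---|---|---|
| $1,\ 2$ | $3,\ 13,\ 23,\ 123$ | always |
| $1,\ 12$ | $3,\ 23,\ 123$ | always |
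| $12,\ 13$ | $1$ | $u_1>u_2+u_3$ |
| $12,\ 13$ | $2,\ 3,\ 23,\ 123$ | $u_1<u_2+u_3$ |

Thus $\nu(u)\le11$. Equality holds for every triple of distinct numbers from the interval $(1,2)$, so $N_3(m)=11\binom m3$.

**Corollary 6.1.** *We have $Q_2(n,0)=(1+o(1))n^2$ and $Q_3(n,0)=(11/6+o(1))n^3$.*

For $k=2$, this shows that the quadratic list of Tan and Gao [17] is asymptotically optimal among all black-box algorithms. For $k=3$, their bounds place the leading constant for fixed lists between $1/6$ and, after dividing by $3!$, $343/36$.

## 7 Conclusions and Future Research

For fixed $k\ge2$, we determined the worst-case number of subproblems that black-box algorithms need for (k-adapt), including the leading constant. For nonnegative costs and a fixed relative error, the number drops to a polynomial in $k$ plus $O(\log\log n)$.

Three questions remain open. We do not know whether the additive term $\log\log n$ is necessary. We have no lower bound matching $(k/\epsilon)^{O(1/\epsilon)}$ for growing $k$. Finally, our lower bounds use specially constructed feasible sets, so fewer subproblems may suffice for structured families such as matroid bases.

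## Appendix

**Proof of Lemma 2.3.** By definition, $\nu(\mathbf 1)\le k!\,\kappa_k\le\max_u\nu(u)$, where $\mathbf 1$ and $u$ lie in $\mathbb R^k_{>0}$.

*Upper bound.* Let $N=2^k-1$. Consider the polytope of all nonnegative coefficient vectors that express $u$ as a combination of the $N$ nonzero binary vectors. It contains a strictly positive point, so its dimension is $D=N-k$. It has at most $N$ facets, and distinct frames give distinct vertices.

By the upper bound theorem [15], a $D$-dimensional polytope with at most $N$ facets has at most

$$\binom{N-\lceil D/2\rceil}{N-D}+\binom{N-\lfloor D/2\rfloor-1}{N-D}$$

vertices. Therefore

$$\nu(u)\le\frac{2\,(2^{k-1}+k/2)^k}{k!}=(1+o(1))\frac{2^{k^2-k+1}}{k!}.$$

*Lower bound.* The frames of $\mathbf 1$ are the minimal balanced collections with $k$ members. Bludov and Zuev [4] count minimal balanced collections by complementing columns. We give the short version of this argument that we need.

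For $a^1,\dots,a^k\in\{0,1\}^k$, put $b^j=2a^j-\mathbf 1$. Call the tuple *regular* if any $k$ of the vectors $b^1,\dots,b^k,\mathbf 1$ are linearly independent. A uniform $k\times k$ sign matrix is singular with probability $O(0.999^k)$ [11]. Fixing one column to $\mathbf 1$ does not change this probability, as one sees by flipping rows. By a union bound, $(1-o(1))2^{k^2}$ tuples are regular.

Complementing vectors $a^j$ preserves regularity and divides the regular tuples into classes of size $2^k$. A regular tuple has a dependence $\sum_j\mu_jb^j=\mu_0\mathbf 1$. It is unique up to scaling, and all its coefficients are nonzero. So exactly two tuples in each class admit $\mu_1,\dots,\mu_k>0$. For these tuples,

$$\sum_j\mu_ja^j=\tfrac12\Big(\mu_0+\sum_j\mu_j\Big)\mathbf 1 .$$

The left side is nonnegative and nonzero, so $\mathbf 1$ is a positive combination of the $a^j$.

If $\sum_jw_ja^j=0$ for some $w\ne0$, then $\sum_jw_jb^j$ is a multiple of $\mathbf 1$. Then $w$ is proportional to $(\mu_1,\dots,\mu_k)$, which is impossible. Thus the $a^j$ form a frame of $\mathbf 1$. Each frame arises from $k!$ tuples, and so $\nu(\mathbf 1)\ge(1-o(1))2^{k^2-k+1}/k!$. □

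**Proof of Lemma 4.1.** Choose $s\ge k$ with $k!\binom sk>(1-\zeta/2)s^k$, and let $v\in\mathbb R^s_{>0}$ attain $N_k(s)$. Choose $0<\rho<\min_tv_t$ so small that, for all $k$-subsets $J$, every frame of $v_J$ remains a frame when each coordinate moves by at most $\rho$.

Divide $[m]$ into $s$ groups of size at least $\lfloor m/s\rfloor$, and put $R=m^{2k+1}$. For $i$ in group $t$, choose $u_i$ independently and uniformly among the integers in $[R(v_t-\rho),R(v_t+\rho)]$. For large $m$ we have $U\le m^{2k+2}$, and (2) gives

$$\sum_{|I|=k}\nu(u_I)\ge N_k(s)\lfloor m/s\rfloor^k\ge(1-\zeta)\kappa_km^k .$$

It remains to obtain genericity. Take distinct pairs $(I,A)$ and $(I',A')$ with nonsingular binary matrices. They define surjective linear maps $\Phi(u)=A^{-1}u_I$ and $\Phi'(u)=A'^{-1}u_{I'}$ from $\mathbb R^m$ to $\mathbb R^k$. Suppose that $\Phi(u)$ and $\Phi'(u)$ are linearly dependent for every $u\in\mathbb R^m$. We distinguish two cases.

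*Case 1: $I=I'$.* Every nonzero vector is an eigenvector of $A'^{-1}A$. So $A$ is a multiple of $A'$. As both are binary, $A=A'$, a contradiction.

*Case 2: there is an $i\in I\setminus I'$.* Since $k\ge2$ and $\Phi(e_i)\ne0$, we can choose $u$ such that $\Phi'(u)$ and $\Phi(e_i)$ are linearly independent. As $\Phi'(u+e_i)=\Phi'(u)$, both $\Phi(u)$ and $\Phi(u+e_i)$ are multiples of $\Phi'(u)$. Their difference is $\Phi(e_i)$, a contradiction.

Hence some $2\times2$ minor of the matrix $(\Phi(u),\Phi'(u))$ is a nonzero polynomial of degree two in $u$. A nonzero polynomial of degree two vanishes with probability at most $2/S$ when its variables are independent and uniform on sets of size at least $S$ [16]. Here $S\ge2\rho R-1$, and there are $O(m^{2k})$ pairs to consider. So $u$ is generic with probability $1-O(1/m)$. □
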